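\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\amo}{\mathrm{amo}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\dom}{\mathrm{dom}}
\title{At-most-one clauses speed up resolution by
$2^{2^{\Theta(\sqrt{\log n})}}$ in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $x_1\vee\dots\vee x_d$ is a clause of a CNF and that its variables
occur only negatively in the other clauses. Then the at-most-one clauses
$\neg x_i\vee\neg x_j$ can be added without affecting satisfiability. They are
the functionality axioms of proof complexity and the optional clauses of the
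direct encoding of a constraint satisfaction problem.

We determine how much they can help resolution. If a CNF with at most $n$
variables has a refutation of size $n$ with its at-most-one clauses, then it has
a refutation of size $2^{2^{O(\sqrt{\log n})}}$ without them. We also construct
CNFs of length at most $n$ that have refutations of size at most $n$ with these
clauses and require size $2^{2^{\Omega(\sqrt{\log n})}}$ without them. Thus the
worst-case speed-up is larger than every quasi-polynomial and is still
subexponential. The same bounds describe the effect of allowing resolution to
name one true literal in every clause of an arbitrary CNF.
\end{abstract}

\section{Introduction}

An unsatisfiable CNF of small primal treewidth has a resolution refutation of
fixed-parameter (FPT) size. The corresponding question for incidence treewidth is
studied by Cal\`{\i} and Razgon \cite{CR} and by Cai and Li \cite{CL}. The
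obstacle is a clause with literals in both subtrees below a node of the
decomposition. Either subtree may satisfy it, so the two subproblems are not
independent. Cal\`{\i} and Razgon require all but a few clauses to follow a single
branch. For each remaining clause they record the first subtree in which it is
satisfied. The obstacle would disappear if resolution could simply \emph{name} one
true literal in every clause (Proposition \ref{prop:tw}). In this paper we
determine what this ability is worth on arbitrary CNFs.

The question has a familiar form that involves no new variables. Call
$x_1\vee\dots\vee x_d$ a \emph{choice clause} of $\varphi$ if its variables occur
only negatively in the other clauses. Let $\amo(\varphi)$ be obtained by adding
the \emph{at-most-one clauses} $\neg x_i\vee\neg x_j$ for every choice clause.
These clauses need not follow from $\varphi$, but they preserve satisfiability,
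because all true $x_i$ but one can be switched off. They say that a pigeon sits in
only one hole, that a vertex gets only one colour, or that a variable of a
constraint satisfaction problem (CSP) takes only one value. Many standard
formulas are studied in two versions, with and without them.

Let $\Res(\varphi)$ be the smallest size of a resolution refutation of $\varphi$.
Our two theorems together state that
\[
\max\{\Res(\varphi) : \varphi \mbox{ has length at most } n,\
\Res(\amo(\varphi))\le n\}\;=\;2^{2^{\Theta(\sqrt{\log n})}}.
\]
Theorem \ref{thm:upper} is the upper bound. It shows that at-most-one clauses
never turn an exponentially hard family into a polynomially easy one.
Theorem \ref{thm:lower} is the lower bound. It shows that resolution cannot
simulate them even quasi-polynomially. The two bounds differ only in the constant
in the top exponent. Both also hold for direct encodings of CSPs given by lists
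of forbidden tuples, and for the operation of naming a true literal in every
clause (Corollaries \ref{cor:upper} and \ref{cor:lower}).

Both proofs view a refutation as a strategy of a Prover who queries and forgets
variables \cite{Pudlak}. For the upper bound, the Prover follows the given
refutation and keeps a stack of shrinking sets of clauses that he may reach later.
Whenever possible he chooses a value that rules out many of them. This step is in
the spirit of the halving algorithm of online learning \cite{Littlestone} and of
the restriction argument in \cite{BW}. The stack is merged from time to time,
much as in dynamic data structures \cite{BS}.

The hard CNFs are modelled on the coloured local search principle
\cite{KST,Thapen}, arranged along a binary tree. Their short refutation uses a
device from \cite{CR}: during a postorder traversal, only logarithmically many
finished subtrees have to be remembered. The lower bound combines XOR substitution
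and random restrictions (see \cite{BenSasson}) with an adversary argument (see
\cite{AD}). The restriction leaves some clauses very wide, and the main task is to
control their structure.

We now turn to other related work. Raz \cite{Raz} proved an exponential lower
bound for the weak pigeonhole principle, and Razborov \cite{Razborov} gave a
separate proof for the version with functionality axioms. Dantchev, Galesi and
Martin \cite{DGM} compare binary encodings with unary functional ones. Hwang and
Mitchell \cite{HM} separate two resolution calculi for CSPs. We know of no earlier
subexponential bound on the cost of removing at-most-one clauses from an arbitrary
refutation, and of no earlier example where this cost is more than
quasi-polynomial.

Closely related extensions of resolution are much stronger. At-most-one clauses
are blocked in the sense of Kullmann \cite{Kullmann}, and arbitrary blocked
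clauses without new variables simulate extended resolution once the formula is
padded \cite{BT}. New variables for subclauses give FPT refutations for bounded
incidence treewidth \cite{CL}, and new variables for conjunctions of two literals
can already give an exponential speed-up \cite{AB,SBI}.

Section 2 contains the preliminaries. Section 3 describes the simulation and
Section 4 describes the hard CNFs. Section 5 is the conclusion. The verification
of the simulation is in Appendix A, and the full proof of the lower bound is in
Appendix B.

\section{Preliminaries}

\subsection{CNFs, resolution, and the Prover}

Clauses and (partial) assignments are sets of literals without complementary
pairs. The \emph{length} of a CNF is its number of literal occurrences. Resolution
derives $A\vee B$ from the \emph{premises} $A\vee z$ and $B\vee\neg z$, and $z$ is
the \emph{pivot}. The \emph{size} of a refutation is its number of clauses. No
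regularity is assumed. We use the standard fact that substituting literals for
variables, and dropping tautologies, does not increase $\Res$. The symbol $\log$
denotes the binary logarithm, and $[N]=\{1,\dots,N\}$.

In the game on $\varphi$, the Prover keeps an assignment called his
\emph{memory}, initially empty. He may forget any part of it. He may also query a
variable. If the variable is not in the memory, the Adversary chooses its value
and it is added. The Prover wins when the memory falsifies a clause of $\varphi$.
To \emph{scan} a list of variables is to query them in order until one is true.

\begin{proposition}[\cite{Pudlak}]\label{prop:game}
Suppose that the Prover has a strategy that wins in a bounded number of moves and
uses at most $M$ different memories over all plays. Then $\Res(\varphi)\le M$.
The strategy may depend on the whole history of the play.
\end{proposition}

{\bf Proof.}
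Process the game tree from the leaves to the root. When a memory is met for the
first time, attach to it a clause that it falsifies. At a leaf, take a clause of
$\varphi$. At a forgetting move, take the clause of the next memory. At a query of
$z$, take a clause of one of the two next memories if it does not mention $z$, and
otherwise take the resolvent of the two. Each memory contributes at most one
clause, and the empty memory gets the empty clause.
$\blacksquare$

\subsection{Choice clauses and selectors}

\begin{definition}[{\bf Choice clauses}]
A clause of $\varphi$ is a \emph{choice clause} if all its literals are positive
and none of them belongs to another clause of $\varphi$. Its set of variables is a
\emph{group}. The CNF $\amo(\varphi)$ consists of $\varphi$ and all clauses
$\neg x\vee\neg x'$, where $x\ne x'$ lie in the same group.
\end{definition}

Distinct groups are disjoint. The \emph{direct encoding} of a CSP has one group
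for each CSP variable and one negative clause for each forbidden tuple.

\begin{definition}[{\bf Selectors}]
For an arbitrary CNF $\varphi$, introduce a \emph{selector} $s_{C,\ell}$ for each
$C\in\varphi$ and $\ell\in C$. Let $\varphi^s$ consist of the clauses
$\bigvee_{\ell\in C}s_{C,\ell}$ and $\neg s_{C,\ell}\vee\ell$. We put
$\sel(\varphi)=\amo(\varphi^s)$.
\end{definition}

The next proposition is routine dynamic programming and serves only as
motivation. Selectors let the Prover send each clause down a single branch, which
is what a one-sided decomposition \cite{CR} guarantees in advance.

\begin{proposition}\label{prop:tw}
If $\varphi$ is unsatisfiable, has length $n$ and has incidence treewidth $k$,
then $\Res(\sel(\varphi))\le 2^{O(k)}n^{O(1)}$.
\end{proposition}

{\bf Proof.}
Take a rooted binary decomposition of width $k$ with $O(n)$ nodes. Place each
occurrence $(C,\ell)$ at a node whose bag contains $C$ and the variable of $\ell$.
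Let $O_t$ be the set of occurrences placed in the subtree of $t$.

The Prover descends from the root. At $t$ he knows an assignment $\alpha$ to the
variables of the bag, and he has a set $A$ of clauses whose selectors outside
$O_t$ are known to be false. The set $A$ consists of some clauses of the bag and
of all clauses that appear only strictly below $t$. The invariant is that no
extension of $\alpha$ satisfies every clause of $A$ by an occurrence in $O_t$. At
the root, $A=\varphi$.

For each $C\in A$ in the bag, he finds a true selector. If its occurrence is
placed at $t$, then $\alpha$ satisfies it or he has won. Otherwise the occurrence
lies in $O_{t'}$ for a child $t'$. He checks that the selectors of $C$ outside
$O_{t'}$ are false, keeps only this information about $C$, and passes $C$ to $t'$.
Each other clause of $A$ is passed to the child whose subtree contains it. The two
subtrees share only variables assigned by $\alpha$. Hence the clauses passed to
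some child cannot be satisfied in its subtree. He moves to that child and queries
its bag. A memory is described by $t$, by $O(k)$ bits and by $O(1)$ positions in a
clause, so Proposition \ref{prop:game} gives the bound.
$\blacksquare$

\section{Resolution without at-most-one clauses}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and let $\varphi$ be a CNF with at most $n$ variables such that
$\Res(\amo(\varphi))\le n$. Then $\Res(\varphi)\le 2^{2^{O(\sqrt{\log n})}}$.
\end{theorem}

\begin{corollary}\label{cor:upper}
\begin{enumerate}
\item If $\varphi$ has length at most $n$ and $\Res(\sel(\varphi))\le n$, then
$\Res(\varphi)\le 2^{2^{O(\sqrt{\log n})}}$.
\item If $\varphi_m$ has $m^{O(1)}$ variables and
$\Res(\varphi_m)\ge2^{m^{\Omega(1)}}$, then
$\Res(\amo(\varphi_m))\ge m^{\Omega(\log m)}$.
\end{enumerate}
\end{corollary}

{\bf Proof.}
For the first statement, apply Theorem \ref{thm:upper} to $\varphi^s$, which has
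at most $2n$ variables, and substitute $\ell$ for $s_{C,\ell}$. For the second,
let $n$ be the larger of $\Res(\amo(\varphi_m))$ and the number of variables.
Theorem \ref{thm:upper} gives $\log n=\Omega(\log^2m)$, so
$n=\Res(\amo(\varphi_m))$ for large $m$.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}: informal overview}

The Prover walks through a refutation of $\amo(\varphi)$, from the empty clause to
an initial clause. He pretends that every group has exactly one true variable, its
\emph{value}. For the current clause to be false, certain values must be avoided,
and we call them \emph{excluded}. If all excluded variables of a group are really
false, he remembers this at no cost, because the clause determines it. Otherwise
he has to remember a true variable that is not excluded. We must keep the number
of such groups small.

To do so, he keeps a set $V$ of clauses that he may reach. Suppose that a queried
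group offers a true variable that is excluded by many clauses of $V$. He then
adopts it as the value and commits to it, which removes these clauses from $V$.
This can happen only a few times. Otherwise, every newly excluded variable that
might be true is excluded by few clauses of $V$. He records a set of such rare
variables as a \emph{token}. Few clauses exclude a substantial part of a token. So
as long as the current clause does this for most of a batch of tokens, he can work
inside a much smaller set $V$, one level higher on a stack.

When the condition fails, he pops the stack and merges the newer tokens into the
batch. The merge is paid for by the old tokens, many of which can now be shrunk by
a large factor. If this factor is $2^{\sqrt{\log n}}$, then the height of the
stack and the number of times a token can shrink are both about $\sqrt{\log n}$.
Each level and each shrinking costs a constant factor in the number of tokens.

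\subsection{Proof of Theorem \ref{thm:upper}: formal description}

Fix a refutation $\Pi$ of $\amo(\varphi)$ with at most $n$ clauses, all distinct.
Put $r=\lceil\sqrt{\log n}\,\rceil$ and $K=2^r$, so that $K^r\ge n$.

\begin{definition}[{\bf Excluded variables}]
A variable $x$ of a group $G$ is \emph{excluded} by a clause $D$ if $D$ is
satisfied by making $x$ true and the rest of $G$ false. The set of variables
excluded by $D$ is denoted by $\Ex(D)$.
\end{definition}

\begin{lemma}\label{lem:sample}
For every non-empty $V\subseteq\Pi$ there is a set $Z(V)$ of group variables with
the following properties.
\begin{enumerate}
\item Each variable in $Z(V)$ is excluded by at least $|V|/(4K^2)$ clauses of $V$.
\item Each group variable outside $Z(V)$ is excluded by at most $|V|/(2K^2)$
clauses of $V$.
\item $Z(V)$ is determined by a list of $u=\lceil32K^4\ln(4n)\rceil$ clauses of
$\Pi$.
\end{enumerate}
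\end{lemma}

{\bf Proof.}
Draw $u$ clauses of $V$ independently and uniformly. Fix a variable. By
Hoeffding's inequality, the fractions of the sample and of $V$ that exclude it
differ by more than $1/(8K^2)$ with probability at most $1/(2n)$. So some sample
is this accurate for all variables. Let $Z(V)$ consist of the variables excluded
by at least a $3/(8K^2)$ fraction of that sample.
$\blacksquare$

\begin{definition}[{\bf Tokens}]
A \emph{token} is a non-empty subset $P$ of a group. Its \emph{weight} is
$|P|^{1/r}$. A clause $D$ \emph{retains} $P$ if $|P\cap\Ex(D)|\ge|P|/K$. A
\emph{batch} is a non-empty list of tokens, and its weight is the sum of their
weights. A clause \emph{supports} a batch if the tokens that it retains carry at
least half of this weight.
\end{definition}

The weight of a token lies between $1$ and $K$. Dividing the size of a token by
$K$ halves its weight.

\begin{definition}[{\bf Configurations}]
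A \emph{configuration} consists of the following data.
\begin{enumerate}
\item A current clause $D\in\Pi$.
\item \emph{Levels} $0,\dots,m$. Level $i$ has a set $V_i\subseteq\Pi$, a set
$Z_i$ of group variables, and a set of \emph{guards}. A guard is a pair $(G,P)$ of
a group $G$ and a token $P\subseteq G$. Each group has at most one guard in total,
and it is \emph{guarded} if it has one.
\item Batches $B_0,\dots,B_{m-1}$.
\item A \emph{value} $v_G\in G$ for each \emph{held} group $G$. A group is held if
it is guarded or contains a token of some batch.
\end{enumerate}
Initially $D$ is the empty clause, $m=0$, $V_0=\Pi$, $Z_0=Z(\Pi)$, and there are
no guards.
\end{definition}

\begin{definition}[{\bf Memory of a configuration}]
The memory of a configuration consists of the following literals.
\begin{enumerate}
\item[(M1)] The negations of the literals of $D$, except for the positive literals
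of $D$ on group variables.
\item[(M2)] The literal $v_G$ for each held group $G$.
\item[(M3)] For each unguarded group $G$, the literals $\neg x$ such that
$x\in G\cap\Ex(D)$ lies in no token of a batch.
\item[(M4)] For each guard $(G,P)$ of a level $i$, the literals $\neg x$ such that
$x\in G\setminus P$ lies in no token of $B_0,\dots,B_{i-1}$.
\end{enumerate}
\end{definition}

\begin{definition}[{\bf A round}]\label{def:round}
If $D$ is not an initial clause, let $z$ be the pivot by which it is derived. The
Prover performs four steps.
\begin{enumerate}
\item \emph{Query.} If $z$ is in no group, he queries $z$. If $z$ is in a guarded
group, he does nothing. If $z$ is in an unguarded group $G$, he scans
$G\setminus\Ex(D)$, taking first the variables of $Z_0$, then those of $Z_1$, and
so on up to $Z_m$, and then the rest. Ties are broken by a fixed order. The true
variable that he finds becomes $v_G$. Let $i$ be the smallest index with
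$v_G\in Z_i$, or $m+1$ if there is none. Put
\[P=G\setminus(Z_0\cup\dots\cup Z_{i-1}).\]
If $i=m+1$, then $P$ is the \emph{fresh token} of the round. If $i\le m$, then
$(G,P)$ becomes a guard of level $i$, the clauses that exclude $v_G$ are removed
from $V_i$, and then $Z_i$ is replaced by $Z_i\cap Z(V_i)$.

\item \emph{Move.} If $z$ is in a group $G$, he regards $z$ as true exactly when
$z=v_G$. Otherwise he uses the answer to the query. The new current clause $D'$ is
the premise of $D$ whose literal on $z$ is false.

\item \emph{Merge.} Let $j$ be the smallest index such that $j=m$ or
$D'\notin V_{j+1}$. He collects the tokens of $B_j,\dots,B_{m-1}$, the tokens of
the guards of the levels above $j$, and the fresh token if there is one. He
deletes these batches and the levels above $j$, with their guards. Each collected
token $P$ that $D'$ does not retain is \emph{shrunk} to $P\cap\Ex(D')$, and it is
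discarded if this set is empty. If no token remains, level $j$ is the top level.
Otherwise the remaining tokens form the new batch $B_j$, and he creates a top
level $j+1$ with no guards and with
\[V_{j+1}=\{R\in V_j: R\mbox{ supports }B_j\},\qquad Z_{j+1}=Z(V_{j+1}).\]

\item \emph{Forget.} He keeps only the memory of the new configuration.
\end{enumerate}
\end{definition}

{\bf Proof sketch of Theorem \ref{thm:upper}.}
The current clause always belongs to every $V_i$, and $|V_i|\le n/K^i$. So there
are at most $r+1$ levels. Each level gets $2^{O(r)}$ guards. A merge removes a
quarter of the weight of the old batch $B_j$, and it follows that there are always
$2^{O(r)}$ tokens. Each token has a description of $2^{O(r)}$ bits, so
Proposition \ref{prop:game} gives the bound. Appendix A contains the details.
$\blacksquare$

\section{The main result}

\begin{theorem}\label{thm:lower}
For every sufficiently large $h$ there is an unsatisfiable CNF $\varphi_h$ of
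length $2^{O(h^2)}$ such that
\[
\Res(\amo(\varphi_h))\le2^{O(h^2)}\qquad\mbox{and}\qquad
\Res(\varphi_h)>2^{\lfloor2^h/h^2\rfloor}.
\]
\end{theorem}

Taking $h=\lfloor c\sqrt{\log n}\rfloor$ for a small constant $c>0$ gives the
lower bound stated in the introduction.

\begin{corollary}\label{cor:lower}
We also have $\Res(\sel(\varphi_h))\le2^{O(h^2)}$. Moreover,
Theorem \ref{thm:lower} holds with $\varphi_h$ replaced by the direct encoding of
a CSP.
\end{corollary}

{\bf Proof.}
From $\sel(\varphi_h)$, derive the clauses of $\varphi_h$. In each of them resolve
every literal $\neg x$ with $x$ in a group $G$ against $\neg s_{G,x}\vee x$.
Together with the clauses on the selectors of the groups, this gives
$\amo(\varphi_h)$ with $x$ renamed to $s_{G,x}$.

For the second statement, replace each variable $z$ outside the groups by a new
group $\{z^0,z^1\}$, writing $\neg z^0$ for $z$ and $\neg z^1$ for $\neg z$. The
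result is a direct encoding. Substituting $z$ for $z^1$ and $\neg z$ for $z^0$
turns it into $\varphi_h$, which transfers the lower bound. Resolving with the
clauses $z^0\vee z^1$ derives a renamed copy of $\varphi_h$, which transfers the
upper bound.
$\blacksquare$

\medskip
We now define $\varphi_h$. Let $T$ be the complete binary tree of height $h$, with
the leaves at height $0$. The children of an internal node $\sigma$ are $\sigma_0$
and $\sigma_1$. Put $N=2^{2h}-1$ and call the elements of $[N]$ \emph{digits}. Fix
a map from $[N]$ onto the leaves, and say that a digit \emph{names} its image.

\begin{definition}[{\bf Routes}]
A \emph{route} $v$ consists of a leaf $t$ and of digits $v_0,\dots,v_h$. We think
of $v_s$ as written at the ancestor of $t$ of height $s$. Each route has two
variables $x_{v,0}$ and $x_{v,1}$. The variables of all routes of $t$ form the set
$G_t$.
\end{definition}

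\begin{definition}[{\bf Pointers}]
For each internal node $\sigma$ and digits $k_0,k_1$ there is a \emph{pointer}
$p(\sigma,k_0,k_1)$ \emph{at} $\sigma$, with \emph{arguments} $k_0,k_1$. For each
digit $k$ there is a \emph{final pointer} $p(k)$, with argument $k$. A pointer has
two strings of $2h$ variables, its \emph{shares}. Its \emph{value} is their bitwise
XOR, read as a number in $\{0,\dots,N\}$. A digit $k$ is \emph{active} at $\sigma$
if $\sigma$ is a leaf or some pointer at $\sigma$ has value $k$.
\end{definition}

\begin{definition}[{\bf The CNF $\varphi_h$}]
The CNF $\varphi_h$ expresses the following constraints.
\begin{enumerate}
\item[(A)] For each leaf $t$, some variable of $G_t$ is true.
\item[(B)] If $k_0$ is active at $\sigma_0$ and $k_1$ is active at $\sigma_1$,
then $p(\sigma,k_0,k_1)\ne0$. If $k$ is active at the root, then $p(k)\ne0$.
\item[(C)] Let $\sigma$ have height $s\ge1$, and let $v$ be a route of a leaf in
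the subtree of $\sigma_i$. If $p(\sigma,k_0,k_1)=v_s$ and $v_{s-1}\ne k_i$, then
both variables of $v$ are false.
\item[(D)] Let $v$ be a route of $t$. If the value of $p(k)$ names $t$ and
$v_h\ne k$, then both variables of $v$ are false.
\end{enumerate}
Constraint (B) has one instance for each choice of pointers witnessing the
activity. Thus an instance of (B), (C) or (D) involves at most three pointers. We
write one clause for each violating assignment to all the variables of these
pointers and, for (C) and (D), to one variable of $v$.
\end{definition}

The length of $\varphi_h$ is $N^{h+O(1)}=2^{O(h^2)}$. Route variables occur only
negatively outside (A), so each $G_t$ is a group.

Here is the meaning of the constraints. Suppose that each leaf has just one true
route. Call an active digit at $\sigma$ \emph{unused} if no true route has it at
$\sigma$. A leaf clearly has an unused digit. By (B) and (C), unused digits at the
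two children point to an unused digit at the parent. An unused digit at the root
contradicts (A), (B) and (D). The at-most-one clauses are needed only at the
leaves.

\begin{lemma}\label{lem:short}
$\Res(\amo(\varphi_h))\le2^{O(h^2)}$. In particular, $\varphi_h$ is unsatisfiable.
\end{lemma}

{\bf Proof.}
A \emph{certificate} with digit $k$ for a node $\sigma$ of height $s$ is an
assignment with two parts. First, it makes false both variables of every route $v$
with $v_s=k$ whose leaf is in the subtree of $\sigma$. Second, if $\sigma$ is
internal, it assigns all variables of one pointer at $\sigma$ and gives it the
value $k$. The Prover traverses $T$ in postorder and keeps a certificate for the
root of each maximal finished subtree.

At a leaf $t$ he scans $G_t$ and finds a true variable, of a route $v$ say. He
takes the smallest digit $k\ne v_0$ and queries the variables of all routes of $t$
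that start with $k$. A true answer falsifies an at-most-one clause, so he obtains
a certificate.

At an internal node $\sigma$ of height $s$, let $k_0,k_1$ be the digits of the
certificates of the children. He queries $p(\sigma,k_0,k_1)$, whose value $k$ is
non-zero by (B). He then queries the variables of the routes in the subtree with
$v_s=k$. Under $\sigma_i$, those with $v_{s-1}=k_i$ are already false, and the
others are false by (C). This gives a certificate for $\sigma$, and he forgets the
rest of the two old certificates.

Finally, let $k$ be the digit obtained for the root. He queries $p(k)$, which
names a leaf $t$ by (B). The variables of $G_t$ with $v_h=k$ are already false,
and he finds the others false by (D). This falsifies (A).

There are at most $h+1$ maximal finished subtrees at any time. A certificate is
described by $O(h)$ bits, and the progress of the current step by $O(h^2)$ bits.
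Proposition \ref{prop:game} gives the bound.
$\blacksquare$

\medskip
{\bf Proof sketch of Theorem \ref{thm:lower}.}
It remains to bound $\Res(\varphi_h)$ from below. After a random restriction, each
clause of a short refutation records few pointers and few true routes. It may
still record very many false routes. The Adversary declares a route false only
when (C) or (D) forces him to. He takes pointer values only from a sparse random
set of digits, and he names only leaves from a random set.

A short refutation cannot adapt to these two sets. It follows that the false
routes recorded by a clause spoil only a few digits, so the Adversary can always
give a pointer an unspoilt value. It also follows that they spoil only a few
leaves, so he can always answer a final pointer. Thus he never falsifies an
initial clause. Appendix B contains the details.
$\blacksquare$

\section{Conclusion}

The worst-case cost of removing at-most-one clauses from a resolution refutation
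is $2^{2^{\Theta(\sqrt{\log n})}}$. In particular, the FPT refutations of
Proposition \ref{prop:tw} cannot be transferred to the original CNF by a
polynomial, or even quasi-polynomial, simulation of selectors that works for all
CNFs. Our results do not decide the question about incidence treewidth itself.

The groups of $\varphi_h$ have size $2^{\Theta(h^2)}$, and its constraints involve
more than two variables. It would be interesting to know how the speed-up depends
on the size of the groups, and whether it is equally large for binary CSPs. The
refutations constructed here are not guaranteed to be regular, so the
corresponding question for regular resolution also remains.

\begin{thebibliography}{99}
\bibitem{AB} A.~Atserias and M.~L.~Bonet. On the automatizability of resolution
and related propositional proof systems. \emph{Inform. Comput.} 189, 2004.
\bibitem{AD} A.~Atserias and V.~Dalmau. A combinatorial characterization of
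resolution width. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{BenSasson} E.~Ben-Sasson. Size-space tradeoffs for resolution.
\emph{SIAM J. Comput.} 38, 2009.
\bibitem{BW} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow---resolution
made simple. \emph{J. ACM} 48, 2001.
\bibitem{BS} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I:
static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980.
\bibitem{BT} S.~Buss and N.~Thapen. DRAT and propagation redundancy proofs without
new variables. \emph{Log. Methods Comput. Sci.} 17(2), 2021.
\bibitem{CL} S.~Cai and Z.~Li. Short resolution refutations for CNFs with bounded
weighted incidence treewidth. arXiv:2610.02047, 2026.
\bibitem{CR} A.~Cal\`{\i} and I.~Razgon. Regular resolution for CNFs with almost
bounded one-sided treewidth. arXiv:1905.10867.
\bibitem{DGM} S.~Dantchev, N.~Galesi and B.~Martin. Resolution and the binary
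encoding of combinatorial principles. arXiv:1809.02843, 2018.
\bibitem{HM} J.~Hwang and D.~G.~Mitchell. 2-way vs.\ $d$-way branching for CSP. In
\emph{CP}, 2005.
\bibitem{KST} J.~Kraj\'{\i}\v{c}ek, A.~Skelley and N.~Thapen. NP search problems
in low fragments of bounded arithmetic. \emph{J. Symb. Log.} 72, 2007.
\bibitem{Kullmann} O.~Kullmann. On a generalization of extended resolution.
\emph{Discrete Appl. Math.} 96--97, 1999.
\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes
abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{Pudlak} P.~Pudl\'ak. Proofs as games. \emph{Amer. Math. Monthly} 107,
2000.
\bibitem{Raz} R.~Raz. Resolution lower bounds for the weak pigeonhole principle.
\emph{J. ACM} 51, 2004.
\bibitem{Razborov} A.~A.~Razborov. Resolution lower bounds for the weak functional
pigeonhole principle. \emph{Theoret. Comput. Sci.} 303, 2003.
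\bibitem{SBI} N.~Segerlind, S.~Buss and R.~Impagliazzo. A switching lemma for
small restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM J. Comput.}
33, 2004.
\bibitem{Thapen} N.~Thapen. A tradeoff between length and width in resolution.
\emph{Theory of Computing} 12(5), 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Two facts are immediate from Definition \ref{def:round}. While level $i$ exists,
the sets $V_i$ and $Z_i$ can only decrease, and the batches $B_0,\dots,B_{i-1}$ do
not change.

\begin{lemma}\label{lem:inv}
Until the Prover wins, the rounds are well defined and the following statements
hold at the beginning of each round.
\begin{enumerate}
\item[(a)] $v_G\notin\Ex(D)$ for each held group $G$.
\item[(b)] $D\in V_i$ and $|V_i|\le n/K^i$ for each level $i$.
\item[(c)] $Z_i\subseteq Z(V_i)$, and each group variable outside $Z_i$ is
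excluded by at most $n/(2K^{i+2})$ clauses of $V_i$.
\item[(d)] The tokens of $B_i$ are disjoint from $Z_0,\dots,Z_i$. The tokens of
the guards of level $i$ are disjoint from $Z_0,\dots,Z_{i-1}$.
\item[(e)] The Prover's memory is the memory of the configuration.
\end{enumerate}
\end{lemma}

{\bf Proof.}
The statements hold initially. We follow one round.

\emph{The query.} Suppose that an unguarded group $G$ is scanned. If no true
variable is found, then $G$ is not held, by (a) and (M2). Then (M3) and the scan
make all of $G$ false, and the Prover has won. Otherwise the new value $v_G$ is
not excluded by $D$. If a guard is added to level $i$, then $D$ stays in $V_i$, so
$Z(V_i)$ is defined. Statement (c) is preserved, because $V_i$ decreases and
Lemma \ref{lem:sample} applies to the variables that leave $Z_i$.

Let $i$ and $P$ be as in step 1, and let $x\in G\setminus P$. Then
$x\in Z_0\cup\dots\cup Z_{i-1}$. If $x\notin\Ex(D)$, the scan found $x$ false. If
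$x\in\Ex(D)$, then by (M3) it is false or lies in a token of a batch. By (d), this
batch is one of $B_0,\dots,B_{i-1}$. So if a guard is created, its literals (M4)
are known. If a fresh token is created, then every variable of $G$ outside the
fresh token and the batches is known to be false.

\emph{The move.} All literals of $D'$ other than the one on $z$ belong to $D$.
Hence $\Ex(D')\cap G'\subseteq\Ex(D)$ for each group $G'$ that does not contain
$z$. If $z\in G$, then $v_G\notin\Ex(D')$ by the choice of $D'$. This proves (a)
for $D'$. In particular, $D'$ excludes the value of no guarded group, and so
$D'\in V_0$. The literals (M1) for $D'$ are known: if $\neg z\in D'$ and $z\in G$,
then $z=v_G$ is true.

\emph{The merge.} We have $D'\in V_0,\dots,V_j$ by the choice of $j$. All
collected tokens are disjoint from $Z_0,\dots,Z_j$, which gives (d). Suppose that
level $j+1$ is created. After the shrinking, $D'$ retains all tokens of $B_j$, so
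$D'\in V_{j+1}$. For a token $P$ of $B_j$, statements (c) and (d) give
\[\sum_{R\in V_j}|P\cap\Ex(R)|\le\frac{|P|\,n}{2K^{j+2}}.\]
Hence at most $n/(2K^{j+1})$ clauses of $V_j$ retain $P$. Averaging over the
tokens according to their weights, at most $n/K^{j+1}$ clauses of $V_j$ support
$B_j$. This proves (b), and (c) for the new level follows from
Lemma \ref{lem:sample}.

\emph{Forgetting.} We must check that the Prover knows the new memory. This is
clear for (M1) and (M2). The literals (M4) of a guard do not change while its
level exists. For (M3), let $G$ be unguarded at the end of the round. Consider the
moment just before the shrinking. We claim that each $x\in G\cap\Ex(D')$ is known
to be false, or lies in a collected token, or lies in a token of
$B_0,\dots,B_{j-1}$. If $G$ has just lost its guard, this follows from (M4). If
$G$ contains the fresh token, it was shown above. Otherwise $z\notin G$, and it
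follows from the old (M3). Shrinking removes no variable of $\Ex(D')$ from a
token, so the new literals (M3) are known.
$\blacksquare$

\begin{lemma}\label{lem:weight}
Every configuration that occurs has $m\le r$, at most $g=4K^2\ln n$ guards on each
level, and $2^{O(r)}$ tokens in total.
\end{lemma}

{\bf Proof.}
By (b) we have $1\le n/K^m$, so $m\le r$. A new guard of level $i$ has its value
in $Z_i\subseteq Z(V_i)$. It therefore removes at least a $1/(4K^2)$ fraction of
$V_i$, and it leaves $V_i$ non-empty. This happens at most $g$ times.

Put $A=(rg+1)K$ and $W_j=4\cdot5^{r-j}A$. Then
\[A+\sum_{j<i\le r}W_i=W_j/4.\]
We show by induction on the rounds that $B_j$ has weight at most $W_j$. Consider a
merge with index $j$. The fresh token and the tokens of the deleted guards weigh
at most $A$. Together with the batches above $B_j$, they weigh at most $W_j/4$. If
$j=m$, there is no old batch $B_j$ and we are done.

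If $j<m$, then $D'\notin V_{j+1}$. The clause $D'$ belongs to $V_j$, so it
belonged to $V_j$ when level $j+1$ was created. It excludes no value of a guarded
group, so no guard removed it from $V_{j+1}$. Hence $D'$ does not support the old
batch $B_j$. The tokens that it does not retain carry more than half of the weight
of this batch, and shrinking at least halves their weights. So the old batch
contributes at most $3W_j/4$, which completes the induction.

Each token has weight at least $1$, so the batches contain at most $5^{r+1}A$
tokens. Since $K=2^r$ and $\ln n\le r^2$, both $g$ and $A$ are $2^{O(r)}$.
$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:upper}.}
After at most $n$ rounds the Prover has won or $D$ is a clause of
$\amo(\varphi)$. If $D$ is a clause of $\varphi$ other than a choice clause, then
it has no positive literal on a group variable, and (M1) falsifies it. Otherwise
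$D$ is the choice clause of a group $G$ or an at-most-one clause on $G$. In both
cases $G\subseteq\Ex(D)$. By (a), $G$ is not held, so (M3) falsifies the choice
clause of $G$. Thus the Prover always wins the game on $\varphi$.

It remains to count the memories. Each set $Z_i$ is an intersection of at most
$g+1$ sets of the form $Z(V)$, so it is described by at most $(g+1)u$ clauses of
$\Pi$. A token is obtained from a group by removing at most $r+1$ such sets and
then shrinking. It is shrunk at most $r$ times, because each shrinking divides its
size by more than $K$, and each shrinking is described by one clause. So a token
is described by $2^{O(r)}$ bits.

The memory of a configuration is determined by $D$, the batches, the guards with
their levels, and the values. During step 1 we also need $Z_0,\dots,Z_m$, the
position in the scan, and the last answer. The sets $V_i$ are not needed. By
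Lemma \ref{lem:weight}, all this takes $2^{O(r)}$ bits.
Proposition \ref{prop:game} gives $\Res(\varphi)\le2^{2^{O(r)}}$.
$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}

Throughout this section $h$ is sufficiently large. Put
\[w=\lfloor2^h/h^2\rfloor,\qquad W=3w,\qquad W'=(2h+2)W.\]
Note that $W'=O(2^h/h)$. Suppose, for a contradiction, that $\varphi_h$ has a
refutation $\Pi$ of size at most $2^w$.

\subsection{Random choices and states}

We make the following choices, all independently.
\begin{enumerate}
\item For each pointer, choose one of its shares uniformly and assign uniformly
random bits to it. The other share is \emph{free}.
\item For each route $v$, choose one of its variables uniformly and make it false.
The other variable is free, and we denote it by $x_v$.
\item For each internal node $\sigma$ and digit $k$, declare $k$ \emph{open at}
$\sigma$ with probability $1/(2h)$. No digit is open at a leaf.
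\item Declare each leaf \emph{exposed} with probability $1/2$.
\end{enumerate}
Let $\rho$ be the assignment made by the first two choices. A clause
\emph{survives} if $\rho$ does not satisfy it. For a clause $D$, let $H(D)$ be the
set of pointers with a free variable in $D$, and put
\[\Pos(D)=\{v:\neg x_v\in D\},\qquad\Neg(D)=\{v:x_v\in D\}.\]

\begin{definition}[{\bf States}]
A \emph{state} is a tuple $(\pi,\Pos,\Neg,Q)$, where $\pi$ gives values to some
pointers and $\Pos,\Neg,Q$ are sets of routes, with $\Pos\cap\Neg=\emptyset$. The
\emph{assignment of the state} extends $\rho$. It assigns the free shares of the
pointers in $\dom(\pi)$ so that they get their values under $\pi$. It makes $x_v$
true for $v\in\Pos$ and false for $v\in\Neg$.

The state \emph{matches} a clause $D$ if its assignment falsifies $D$ and
$\dom(\pi)=H(D)$, $\Pos=\Pos(D)$, $\Neg=\Neg(D)$.
\end{definition}

The set $Q$ holds routes that the Adversary has promised to keep true. The
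following notions are relative to a state.
\begin{itemize}
\item A digit is \emph{active} at $\sigma$ if $\sigma$ is a leaf or $\pi$ gives
this value to a pointer at $\sigma$.
\item A route is \emph{forbidden} if (C) or (D), applied to a pointer in
$\dom(\pi)$, requires its variables to be false.
\item A \emph{prefix} of height $s$ consists of a leaf and of digits
$v_0,\dots,v_s$. A digit of a route is \emph{open} if it is open at the node where
it is written.
\item A prefix of height $s$ is \emph{clean} if every route in $\Neg$ that extends
it has an open digit at a height greater than $s$. In particular, a whole route is
clean exactly when it is not in $\Neg$.
\item A prefix of height $s$ is \emph{coherent} if no pointer in $\dom(\pi)$ at a
node of height at most $s$ forbids its extensions through (C).
\item A leaf is \emph{dirty} if one of its routes in $\Neg$ has no open digit.
\item A leaf is \emph{lost for} $k$ if it has no clean coherent route with
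$v_h=k$.
\end{itemize}

\begin{lemma}\label{lem:random}
The random choices can be fixed so that the following statements hold.
\begin{enumerate}
\item[(R1)] Each internal node has between $N/(4h)$ and $N/h$ open digits, and at
least $2^h/4$ leaves are exposed.
\end{enumerate}
Moreover, for every $D\in\Pi$ and every state that matches $D$:
\begin{enumerate}
\item[(R2)] $|\dom(\pi)|<W$ and $|\Pos|<W$.
\item[(R3)] For each clean prefix $q$ of height $s$ there is a set $X(q)$ of fewer
than $W$ pairs $(s',k)$ with the following properties. In each pair, $s'>s$ and
$k$ is open at the ancestor of height $s'$ of the leaf of $q$. Each route
$v\in\Neg$ that extends $q$ has $v_{s'}=k$ for some $(s',k)\in X(q)$.
\item[(R4)] If all dirty leaves are exposed, then there are fewer than $W'$ of
them. For each digit $k$, the same holds for the leaves lost for $k$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
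We show that the probability of any failure is $o(1)$. For (R1) this follows from
the Chernoff bound.

A clause that is matched by a state survives. If $D$ mentions at least $W$
pointers, then each of them independently satisfies $D$ with probability at least
$1/4$. If $D$ has negative literals on the variables of at least $W$ routes, then
each of these routes independently satisfies $D$ with probability at least $1/2$.
So (R2) fails with probability at most $2^w((3/4)^W+2^{-W})=o(1)$.

For (R3), fix the first two choices, a clause $D$, and a prefix $q$ of height $s$.
With each $v\in\Neg(D)$ that extends $q$ associate the set
$\{(s',v_{s'}):s'>s\}$, which has at most $h$ elements. Order these sets. Grow a
tree of sequences of pairs, starting from the empty sequence. If a sequence misses
some associated set, take the first such set and extend the sequence by each of
its elements in turn. This tree has at most $h^W$ sequences of length $W$, and the
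entries of each sequence are distinct. So with probability at least
$1-h^W(2h)^{-W}=1-2^{-W}$, none of them consists only of open pairs. If $q$ is
clean, then every associated set contains an open pair, and we can descend the
tree along open pairs. The descent stops after fewer than $W$ steps, at a sequence
that meets all the sets. Its entries form $X(q)$. There are $2^{w+O(h^2)}$ pairs
$(D,q)$, so (R3) fails with probability $o(1)$.

For (R4), fix the first three choices so that (R2) holds. The set of dirty leaves
is determined by $D$, and the set of leaves lost for $k$ is determined by $D$,
$\pi$ and $k$. Thus at most $2^w(1+2^{2hW}N)$ sets of leaves have to be
considered. A fixed set of at least $W'$ leaves is entirely exposed with
probability at most $2^{-W'}$. The product of these two numbers is $o(1)$.
$\blacksquare$

\medskip
From now on the choices are fixed as in Lemma \ref{lem:random}.

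\subsection{The Adversary}

\begin{definition}[{\bf Legal states}]
A state is \emph{legal} if the following conditions hold.
\begin{enumerate}
\item[(L1)] Every non-zero value that $\pi$ gives to a pointer at a node $\sigma$
is open at $\sigma$. No instance of (B) whose pointers all lie in $\dom(\pi)$ is
violated.
\item[(L2)] No route in $\Pos\cup Q$ is forbidden or belongs to $\Neg$.
\item[(L3)] $Q$ consists of one route for each leaf that is dirty or is named by a
final pointer in $\dom(\pi)$. All these leaves are exposed.
\item[(L4)] If $k$ is active at a node $\sigma$ of height $s$, then each unexposed
leaf in the subtree of $\sigma$ has a clean coherent prefix of height $s$ that
ends in $k$.
\end{enumerate}
\end{definition}

For $s=0$, condition (L4) follows from (L3), because an unexposed leaf is not
dirty. A legal state remains legal if we delete elements from $\dom(\pi)$, $\Pos$
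and $\Neg$, and then delete from $Q$ the routes that (L3) no longer requires.
Indeed, these deletions create no active digit, forbidden route or dirty leaf, and
they destroy no clean or coherent prefix.

\begin{lemma}\label{lem:extend}
Suppose that a legal state matches a clause of $\Pi$, and let $z$ be a variable.
Then there is a legal state whose assignment extends the assignment of the given
state and gives a value to $z$.
\end{lemma}

{\bf Proof.}
By (R2), (R4) and (L3), we have $|\Pos\cup Q|<W'+2W$. We may assume that $z$ is
unassigned. There are three cases.

\emph{Case 1: $z=x_v$.} If $v$ is not forbidden, add it to $\Pos$. This preserves
all the conditions. If $v$ is forbidden, add it to $\Neg$. Then $v\notin Q$, so
(L2) is preserved.

If $v$ is forbidden through (D), then its leaf is named by a final pointer. This
leaf is exposed and already has a route in $Q$, so (L3) and (L4) are preserved.
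Otherwise $v$ is forbidden through (C) by a pointer at some height $s'$, and the
digit $v_{s'}$ is open by (L1). So no leaf becomes dirty. Every coherent prefix of
$v$ has height less than $s'$, and hence it stays clean if it was clean. Thus (L4)
is preserved.

\emph{Case 2: $z$ belongs to $p=p(\sigma,k_0,k_1)$, where $\sigma$ has height
$s$.} If some $k_i$ is not active at $\sigma_i$, put $\pi(p)=0$. This violates no
instance of (B) and affects no other condition.

Assume that both digits are active. Fix a prefix as in (L4) for each pair of a
non-final pointer in $\dom(\pi)$ with non-zero value and an unexposed leaf in its
subtree. There are at most $W2^h$ of these \emph{old prefixes}. Also, for each
$i\in\{0,1\}$ and each unexposed leaf $t$ in the subtree of $\sigma_i$, fix a
clean coherent prefix $q_t$ of height $s-1$ that ends in $k_i$. Choose a digit $k$
open at $\sigma$ such that
\begin{enumerate}
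\item[(i)] $k$ is neither an argument nor the value of a pointer in $\dom(\pi)$;
\item[(ii)] no route in $\Pos\cup Q$ and no old prefix has the digit $k$ at height
$s$;
\item[(iii)] $(s,k)$ belongs to none of the sets $X(q_t)$.
\end{enumerate}
These requirements rule out at most
\[3W+(W'+2W)+2W2^h=O(4^h/h^2)\]
digits. By (R1), at least $N/(4h)=\Omega(4^h/h)$ digits are open at $\sigma$, so
$k$ exists. Put $\pi(p)=k$.

By (i), no pointer with argument $k$ had a value before this step. So no instance
of (B) becomes violated, and (L1) holds. All newly forbidden routes have the digit
$k$ at height $s$. By (ii), condition (L2) is preserved and the old prefixes stay
coherent. Condition (L3) is unaffected.

It remains to check (L4) for the digit $k$ at $\sigma$. Append $k$ to $q_t$. By
(i), $p$ is the only pointer at $\sigma$ with value $k$. Since $q_t$ ends in
$k_i$, the new prefix is coherent. A route in $\Neg$ that extends it agrees with
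some pair $(s',k')\in X(q_t)$, where $s'\ge s$ and $k'$ is open. By (iii), we have
$s'>s$. So the new prefix is clean.

\emph{Case 3: $z$ belongs to a final pointer $p=p(k)$.} If $k$ is not active at
the root, put $\pi(p)=0$, which preserves all the conditions. Otherwise, by (L4),
no unexposed leaf is lost for $k$. By (R4), fewer than $W'$ leaves are lost for
$k$. Fewer than $W'+2W$ leaves have a route in $\Pos\cup Q$. Since
$2W'+2W<2^h/4$, there is an exposed leaf $t$ of neither kind. Give $p$ a value
that names $t$, and add to $Q$ a clean coherent route $v$ of $t$ with $v_h=k$.

The leaf $t$ had no route in $Q$, so no other final pointer names it. Hence $v$ is
not forbidden, and $v\notin\Neg$ because it is clean. All newly forbidden routes
belong to $t$, and $v$ is the only route of $t$ in $\Pos\cup Q$. Thus (L2) and
(L3) hold. Conditions (L1) and (L4) are unaffected.
$\blacksquare$

\subsection{Completing the proof}

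{\bf Proof of Theorem \ref{thm:lower}.}
By Lemma \ref{lem:short}, only the lower bound remains. The empty state is legal
and matches the empty clause. Suppose that a legal state matches a clause
$D\in\Pi$ that is derived with pivot $z$. Extend the state to $z$ by
Lemma \ref{lem:extend}. The new assignment falsifies a premise $D'$ of $D$.
Restrict $\dom(\pi)$, $\Pos$ and $\Neg$ to $H(D')$, $\Pos(D')$ and $\Neg(D')$, and
delete the superfluous routes from $Q$. This gives a legal state that matches
$D'$. Continuing in this way, we reach a clause $D$ of $\varphi_h$ that is matched
by a legal state.

If $D$ comes from (B), this contradicts (L1). If $D$ comes from (C) or (D), then
some route in $\Pos$ is forbidden, which contradicts (L2). If $D$ is the clause
(A) of a leaf $t$, then all routes of $t$ are in $\Neg$. By (R1), one of them has
no open digit, so $t$ is dirty. By (L3), some route of $t$ is in $Q$, which again
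contradicts (L2). Hence $\Pi$ does not exist, and $\Res(\varphi_h)>2^w$.
$\blacksquare$

\end{document}
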